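# Geometric containment of several malicious agents: constructions and an arithmetic obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single malicious agent in a flock can be held in equilibrium, whatever controller parameters it falsifies, by placing its neighbors symmetrically. This paper asks whether finitely many normal agents can do the same for several malicious agents at prescribed positions, in dimension at least two. If only the gains are falsified, they always can. If the constant that shapes the potential is falsified too, they still can for any group in a hyperplane and, in the plane, for any three agents and any four in convex position. In contrast, almost every planar group with at least two members interior to its convex hull cannot be held by any finite planar swarm once the sensing radius is large enough. The obstruction is arithmetic, since every group with rational coordinates can be held. The results concern existence of the equilibrium, not convergence to it.

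## I. Introduction

In a flock, agents align their velocities and keep their distances through local attraction and repulsion [1], [2]. An agent that alters these forces can disturb the whole swarm. Resilient flocking schemes protect the normal agents by discarding suspicious information [3], but this does not restrain the motion of the offender.

Zhang, Yang, Jiang and Cao [4] proposed to keep a malicious agent inside the swarm by geometry. If its neighbors are equidistant from it and have it as their centroid, the forces on it cancel for all values of its parameters. They designed a controller around this configuration and left several malicious agents for future work. The recent repulsive cages of Petruzziello, Fioravanti and Oliva [5] also treat one compromised agent, whose repulsion law is known and intact.

Equilibrium under all distance-dependent forces has also been studied in discrete geometry. Leech [6] classified such *balanced* configurations on the two-dimensional sphere. Cohn, Elkies, Kumar and Schürmann [7] found asymmetric ones in higher dimensions and defined the Euclidean version. Pierson and Wellman [8] classified the planar ones that have a minimal distance. In these works every point is balanced, so the nontrivial Euclidean examples are infinite. A swarm is finite, and only its malicious members need to be balanced.

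This leads to a question that appears not to have been considered: *can every finite group of malicious agents, wherever it stands, be balanced by finitely many normal agents?* The difficulty is that an agent placed to balance one malicious agent unbalances the others. The contributions are as follows.

1. If only the gains are falsified, as in [4], the answer is yes.
2. If the remaining constant of the potential can be falsified as well, the answer is no in every dimension $m\ge2$. It is still yes for every group in a hyperplane.
3. Under this stronger falsification, any three agents in the plane and any four in convex position can be contained. A generic triangle with two further agents inside it cannot, for large sensing radius. The smallest uncontainable planar group therefore has four or five members.

The constructions use an open-mapping argument in the spirit of averaging sets [9], and a Følner set [10] as a reservoir in the manner of the absorbing method [11]. The impossibility proofs apply field embeddings to a geometric configuration, as Laczkovich did for tilings [12]. They also use degenerating complex solutions, which are familiar from the study of central configurations [13].

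Section II formulates the problem, Section III proves the results, Section IV gives an example, and Section V concludes.

## II. Preliminaries

Notations: Throughout, $m\geq2$. Let $|x|$ be the Euclidean norm on $\mathbb R^m$ and $\#S$ the cardinality of $S$. Put $s_p(x)\triangleq|x-p|^2$, so that

$$s_q(x)-s_p(x)=|q-p|^2-2(x-p)\cdot(q-p).\tag{1}$$

A finite set of points is *generic* if all its coordinates together are algebraically independent over $\mathbb Q$. Almost every set of a given size is generic.

### A. Swarm and malicious agents

The model is that of [4]. The agents obey $\dot x_i=v_i$, $\dot v_i=u_i$ in $\mathbb R^m$. The neighbor set $\mathcal N(i)$ consists of the other agents at distance less than the sensing radius $R$. As functions of the squared distance $s$, the attractive and repulsive potentials are

$$V_a(s)=\frac{s}{R^2-s+R^2/E},\qquad V_r(s)=\frac{R^2-s}{s+R^2/E},$$

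where $E>0$. A malicious agent applies

$$u_i=-k_v\sum_{j\in\mathcal N(i)}(v_i-v_j)+2\sum_{j\in\mathcal N(i)}(k_aV_a'+k_rV_r')(|x_j-x_i|^2)\,(x_j-x_i).\tag{2}$$

The honest gains are $k_v=k_a=k_r=1$. In [4] these gains are falsified. We consider both that case and the case in which $E$ is falsified too. The configuration of [4] works in both.

### B. Problem formulation

Let $M$ be the finite set of positions of the malicious agents, and let $D$ be its diameter. We regard $M$ as given, because malicious agents with equal velocities and zero gains keep their relative positions whatever the others do.

**Definition 1:** Place one agent at each point of a finite set $X\supseteq M$, all with the same velocity. Then $X$ is a *gain containment* of $M$ if, for the nominal $E$, the input (2) of every malicious agent vanishes for all gains. It is a *containment* if this holds for every $E>0$. The set $M$ is *containable* if it has a containment. □

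If the normal agents apply zero input, such a configuration can translate rigidly forever, even while the falsified parameters change.

**Problem $\mathcal C$:** Decide whether every finite $M$ has a gain containment, and whether it has a containment. □

## III. Main result

### A. Containment analysis

For $p\in M$ and $0\le s<R^2$, a nonempty set $S=\{x\in X:s_p(x)=s\}$, taken together with its center $p$, is called a *shell*. Write $s(S)=s$. The shell is *balanced* if $\sum_{x\in S}(x-p)=0$. The following criterion is the analogue of the one in [7].

**Lemma 1:** A finite set $X\supseteq M$ is a containment if and only if every shell is balanced.

**Proof:** At equal velocities, the input of the agent at $p$ is

$$2\sum_S(k_aV_a'+k_rV_r')(s(S))\sum_{x\in S}(x-p),$$

where $S$ runs over the shells about $p$. This proves sufficiency. Conversely, put $\epsilon=R^2/E$. Then $V_r'(s)=-(R^2+\epsilon)/(s+\epsilon)^2$. The functions $\epsilon\mapsto(s+\epsilon)^{-2}$ with distinct $s$ are linearly independent on every interval. Hence the coefficient of $k_r$ vanishes for all $E$ only if each inner sum is zero. □

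**Remark 1:** The proof shows that an unbalanced shell can be exploited by arbitrarily small changes of $k_r$ and $E$, whereas balanced shells cancel every radial force law. Containability passes to subsets of $M$ and is unchanged when $M$ and $R$ are scaled together. □

Averaging (1) over a balanced shell $S$ about $p$ gives

$$\frac1{\#S}\sum_{x\in S}s_q(x)=s(S)+|q-p|^2.\tag{3}$$

This identity already shows that two malicious agents can require arbitrarily many normal ones.

**Proposition 1:** If two points of $M$ are at distance $\epsilon$, every containment has at least $R/(\sqrt2\,\epsilon)$ points. If $\#M=2$, then $2\lceil R/\epsilon\rceil$ points suffice.

**Proof:** Let $p,q$ be the two points and $N=\#X$. For $0<t<R^2$, (3) gives

$$0<\sum_{s_p(x)\le t}(s_q(x)-s_p(x))+\sum_{s_q(x)\le t}(s_p(x)-s_q(x))\le2N\epsilon^2.$$

Associate with each $x\in X$ the interval between $s_p(x)$ and $s_q(x)$, closed on the left and open on the right. The displayed sum is the total length of the intervals containing $t$. Thus $(0,R^2)$ is covered by at most $N$ intervals of length at most $2N\epsilon^2$, which gives the lower bound. For the upper bound, take the points $p+j(q-p)$ with integer $j$ and $-\lceil R/\epsilon\rceil<j\le\lceil R/\epsilon\rceil$. □

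### B. Construction of containments

**Theorem 1:** Let $M\subset\mathbb R^m$ be finite and $R>0$. Then $M$ has a gain containment. Moreover, $M$ is containable in each of the following cases:

1. $M$ lies in a hyperplane;
2. $M$ has rational coordinates, or $\#M\le m+1$;
3. $m=2$, $\#M=4$, and no point of $M$ is interior to its convex hull. □

The proof uses the following lemma to turn approximate cancellation into exact cancellation.

**Lemma 2:** Let $\Phi:U\to\mathbb R^N$ be a smooth map on a manifold of positive dimension. Suppose that the images of its differentials at distinct points $y_1,\dots,y_l$ together span $\mathbb R^N$, and put $z=\sum_i\Phi(y_i)$. Then there is $\eta>0$ with the following property. For every integer $j\ge3$, each $w$ with $|w-jz|<j\eta$ is the sum of the values of $\Phi$ at $jl$ distinct points. These points can be chosen outside any given finite set.

**Proof:** The sum map $\Psi:U^l\to\mathbb R^N$ is a submersion on an open neighborhood $P$ of $(y_1,\dots,y_l)$. So $\Psi(P)$ contains a ball of some radius $\eta$ about $z$. The set

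$$Z=\Big\{(\mathbf y_1,\dots,\mathbf y_j)\in P^j:\sum_i\Psi(\mathbf y_i)=w\Big\}$$

is therefore a nonempty manifold. Its projection to any two blocks is open, since a third block can compensate small changes in them. Hence each of the finitely many forbidden coincidences defines a closed, nowhere dense subset of $Z$. □

In particular, Lemma 2 applies with $l=2$ to the inclusion into $\mathbb R^m$ of any nonempty open subset of the unit sphere.

**Proof of Theorem 1:** *Part A* treats gain containment, *Part B* treats cases 1 and 2, and *Part C* treats case 3. We may assume $\#M\ge2$. Let $\rho$ be the least distance between points of $M$.

*Part A.* Let $\Phi(x)$ collect, for all $p\in M$, the vectors $V_a'(s_p(x))(x-p)$ and $V_r'(s_p(x))(x-p)$, both replaced by zero when $|x-p|\ge R$. We need $\sum_{x\in X}\Phi(x)=0$. The map $\Phi$ is smooth on the complement $U$ of the spheres $|x-p|=R$.

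Let $\lambda$ be a linear form such that $\lambda\Phi$ is locally constant on $U$. Take a point of the sphere about $p$ that lies on no other such sphere. Near it, the terms belonging to the other centers have an analytic sum. This sum is constant outside the sphere, hence on both sides. So the term belonging to $p$,

$$\big(V_a'(s_p(x))\lambda_a+V_r'(s_p(x))\lambda_r\big)\cdot(x-p),$$

is constant on an open set. By analyticity it vanishes on the whole ball. Since $V_a'$ and $V_r'$ are linearly independent, $\lambda_a=\lambda_r=0$. This holds for every $p$, so $\lambda=0$. Thus Lemma 2 applies to $\Phi$ and provides $z$ and $\eta$.

By symmetry $\int\Phi=0$, so $\lambda\Phi$ takes both signs on $U$ for every $\lambda\ne0$. The convex cone generated by $\Phi(U)$ is therefore the whole space. Write $-z=\sum_i t_i\Phi(y_i')$ with $t_i\ge0$ and $y_i'\in U$. Add to $M$ a cluster of $\lfloor jt_i\rfloor$ distinct new points very close to each $y_i'$. The sum of $\Phi$ over the resulting set is $-jz+O(1)$ as $j\to\infty$. For large $j$, Lemma 2 supplies further points that cancel it.

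*Part B.* A *defect* is a pair $(p,f)$ with $p\in M$ and $0<|f|<R$. Its *level* is $|f|^2$. We maintain a finite set $X\supseteq M$ and a list of defects with the following property. For all $p\in M$ and $0<s<R^2$, the sum of $x-p$ over the points with $s_p(x)=s$ equals the sum of the listed vectors of that center and level.

Adding or deleting a point $x$ is recorded by listing $(q,\pm(x-q))$ for the centers $q$ within range. Defects with a common center, a common level and zero sum can be struck out. If the list becomes empty, $X$ is a containment.

A *repair* of a defect of level $s$ adds or deletes at most $J$ points, removes that defect, and leaves new defects only at levels at least $s+\Delta$. Suppose that repairs are always possible with fixed $J$ and $\Delta>0$. Each defect then has at most $R^2/\Delta$ generations of descendants. So the list is emptied after at most $C_0$ additions and deletions per initial defect, where $C_0$ depends only on $J,\Delta,R$ and $\#M$.

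In case 1, start from $X=M$. Let $I$ be a small open cap of unit vectors around a normal to the hyperplane. By (1),

$$s_q(p+re)\ge r^2+\rho^2/2\qquad(0\le r\le R)\tag{4}$$

for all $e\in I\cup(-I)$ and distinct $p,q\in M$. Take $z,\eta$ from Lemma 2 for $I$, and fix $j\ge3$ with $j\eta>1$. To repair $(p,f)$, put $r=|f|$. Choose $2j$ directions in $-I$ with sum $-jz$ and $2j$ directions in $I$ with sum $jz-f/r$, avoiding occupied positions. By (4), adding the corresponding points $p+re$ is a repair.

In case 2, either $M$ lies in a hyperplane or it lies in a translate of a lattice. In the latter event, take all points of that translate at distance less than $R$ from $M$. Every shell is then symmetric about its center.

*Part C.* By case 1 we may assume that $M$ is not collinear. Now some of the added points will be closer to another center than to the one being repaired. We insert these by exchanging points with a large reservoir.

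*Step 1: Directions.* Fix $p\in M$. The three vectors $q-p$ lie in a closed half-plane. Call them $w_1,w_2,w_3$ in angular order. There is a unit vector $e_0$ with $e_0\cdot w_i\le0$ for all $i$ and $e_0\cdot w_2<0$.

Each of the two unit normals to $w_2$ has positive inner product with at most one $w_i$. Tilt both normals slightly toward $w_2$. This gives unit vectors $e_1,e_2$, parallel to no $w_i$, such that:

- $-e_0$ is interior to the cone generated by $e_1,e_2$;
- (4) holds with $e=e_i$ for all $q\ne p$, except possibly one center $q_i$.

Choose a short open arc $I\ni e_0$ such that $-I$ lies in this cone and (4) holds on $I$ for all $q\ne p$. Take $z,\eta$ from Lemma 2 for $I$. Fix $j\ge3$ with $j\eta>4$, and integers $j_1,j_2\ge0$ with $|j_1e_1+j_2e_2+jz|\le2$. Put $\epsilon=1/(j_1+j_2+1)$.

To repair $(p,f)$ with $r=|f|$, first insert, for $i=1,2$, exactly $j_i$ points on the circle $|x-p|=r$ with directions within $\epsilon$ of $e_i$. Their directions and $f/r$ sum to a vector within distance $4$ of $-jz$. By Lemma 2, another $2j$ points with directions in $I$ cancel it.

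If $r\le\rho/3$, every point of the circle has $s_q\ge r^2+\rho^2/3$ for $q\ne p$, so this is a repair. For larger $r$, we must insert a point near $p+re_i$ without creating a defect at $q_i$.

*Step 2: Exchange.* Write $x^\circ=p+re_i$ and $q=q_i$. The circles about $p$ and $q$ cross transversally at $x^\circ$, uniformly for $r\in[\rho/3,R]$. Give each point $y$ near $x^\circ$ the coordinates $(t,\alpha)$. Here $t=|y-q|-|x^\circ-q|$, and $\alpha$ is the angle about $q$, measured from the circle $|x-p|=r$ in the direction of increasing $s_p$. These coordinates are uniformly bi-Lipschitz, and $s_p\ge r^2+c\alpha$ for $\alpha\ge0$, with a uniform $c>0$.

Let $n$ be a large multiple of four, put $\theta=2\pi/n$, and define

$$W=\{|t|<\theta,\quad 2.1\,\theta<\alpha<2.2\,\theta\}.$$

Call $y=(t,\alpha)\in X\cap W$ *usable* if the circle about $q$ through $y$ misses $M$ and meets $X$ exactly in a regular $n$-gon. For such a point define $\beta$ by

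$$\cos\alpha+\cos\beta=\cos\theta+\cos2\theta.\tag{5}$$

Taylor expansion gives $\beta^2=5\theta^2-\alpha^2+O(\theta^4)$, so we can take $0<\beta<\theta$. On this circle, delete the four vertices at angles $\alpha\pm\theta$ and $\alpha\pm2\theta$. Add the four unoccupied points at angles $0$, $2\alpha$ and $\alpha\pm\beta$. By (5), the sum about $q$ is unchanged.

The point at angle $0$ lies on the circle $|x-p|=r$. The other seven points have $s_p\ge r^2+c\theta/10$. All eight are within $O(\theta)$ of $x^\circ$. Fix $n\ge8$ so large that the first point has direction within $\epsilon$ of $e_i$, and that all eight have squared distance at least $r^2+\rho^2/3$ from the remaining two centers. Repairs are then possible, with fixed $J$ and $\Delta$, as long as usable points exist.

*Step 3: Reservoir.* Choose $\tau>0$ such that each of the sets $W$, for all $p,i,r$, contains a half-open cell of the grid $\tau\mathbb Z^2$. Let $Q$ be a square of $K^2$ cells containing the discs of radius $R+D+1$ about the points of $M$.

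Identify $\mathbb R^2$ with $\mathbb C$ and put $\zeta=\exp(\mathrm i\theta)$. Let $\Lambda$ be the additive group generated by all $\zeta^l\tau$ and $\zeta^lp$, $p\in M$. Let $\|\cdot\|$ be the word length in these generators. Choose $x_0$ equidistant from no two points of $\Lambda$, and such that the points

$$\zeta^lx_0+\lambda\qquad(0\le l<n,\ \lambda\in\Lambda)$$

are distinct. Only countably many lines and points are excluded. Call the resulting set $O$, and give $\zeta^lx_0+\lambda$ the *height* $\|\lambda\|$. The set $O$ misses $M$.

A rotation about $p\in M$ through a multiple of $\theta$ preserves $O$ and changes heights by at most $2$. Every $y\in O$ satisfies $y-p=\zeta^l(x_0-\lambda')$ for some $\lambda'\in\Lambda$, and $|y-p|$ determines $\lambda'$. Hence a circle about $p$ meets $O$ in one regular $n$-gon or not at all.

Let $\nu(L)$ count the points of $O$ of height at most $L$ in one fixed cell of $Q$. This function grows at most polynomially. It is unbounded, because $\Lambda$ has rank greater than two and contains $\tau\mathbb Z^2$. So there is a sequence $L\to\infty$ along which

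$$\nu(L+2K)=(1+o(1))\,\nu_L,\qquad \nu_L\triangleq\nu(L-2K-2)\to\infty.$$

Let $Y$ consist of the points of $O\cap Q$ of height at most $L$, and call those of height at most $L-2$ *deep*. Translation between cells of $Q$ changes heights by at most $2K$. Thus every cell holds at least $\nu_L$ deep points, while only $o(\nu_L)$ points of $Y$ are not deep. If a deep point is within $R+D+1$ of $p\in M$, its whole polygon about $p$ lies in $Y$.

Start from $X=Y\cup M$. Complete polygons are balanced, so $o(\nu_L)$ initial defects suffice. Since $C_0$ does not depend on $L$, the repairs add or delete only $o(\nu_L)$ points in total. Each such point, and each point of $M$, spoils one circle about each center, and that circle carries at most $n$ points of $O$. For large $L$, every $W$ therefore retains a usable deep point at every stage, and the list can be emptied. □

**Remark 2:** By case 1, any number of malicious vehicles at a common altitude can be contained if the normal vehicles may use other altitudes. The constructions may need very many agents, and they guarantee distinct positions but no prescribed separation. □

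### C. Groups that cannot be contained

**Theorem 2:**

1. For every $m\ge2$ and $R>0$, some set of $(m+1)(m+2)$ points in $\mathbb R^m$ is not containable.
2. Let $M\subset\mathbb R^2$ be finite and generic, with at least two points interior to its convex hull. Then there is $R_0(M)$ such that $M$ is not containable in $\mathbb R^2$ for any $R\ge R_0(M)$. □

We use a standard fact about fields. If $M$ is generic and $X\supseteq M$ is finite, any assignment of algebraically independent values to the coordinates of $M$ extends to an embedding $\sigma$ into $\mathbb C$ of the field generated by the coordinates of $X$. Applied coordinatewise, $\sigma$ preserves (1), (3) and the balance equations. It need not preserve inequalities.

**Proof of Theorem 2:** *Part A* proves statement 1 by a maximum principle. For statement 2, *Part B* orders the malicious agents, *Part C* selects a family of shells, *Part D* takes a limit of embeddings, and *Part E* derives a contradiction.

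*Part A.* Let $A$ be the vertex set of a generic simplex of diameter at most $1$. There is $\delta>0$ such that every balanced shell of radius $r>0$ about $a\in A$ has a point $x$ with

$$(x-a)\cdot(a'-a)\ge\delta r\quad\text{for some }a'\in A.$$

Indeed, $\sum_{a'}|(x-a)\cdot(a'-a)|$ is at least a fixed positive multiple of $r$, and each inner product has mean zero on the shell. If $r\ge1/\delta$, then (1) gives $|x-a'|\le r-\delta/2$.

Add $m+1$ *satellites* within distance $\delta/4$ of each vertex, so that the resulting set $M$ is generic. By scaling it suffices to treat $R=1+1/\delta$. Suppose that $X$ is a containment. Choose $\sigma$ fixing $A$ and sending the satellites of each vertex to the vertices of a real simplex with $A$ in its interior.

Consider all shells about $A$, together with the shells of radius less than $R-\delta/4$ about satellites. Let $S$ maximize $\operatorname{Re}\sigma(s(S))$ in this finite family.

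Suppose first that $S$ is centered at a satellite, or has radius less than $1/\delta$. Then there is a vertex $q$, other than its center $p$, whose shells through the points of $S$ all belong to the family. By (3), their mean value exceeds that of $S$ by $|\sigma q-\sigma p|^2>0$, a contradiction.

Otherwise $S$ is centered at some $a\in A$, and we take $x,a'$ as above. The shells through $x$ about the satellites of $a'$ belong to the family. Moreover,

$$\operatorname{Re}\sigma(s_q(x))=|\operatorname{Re}\sigma x-\sigma q|^2-|\operatorname{Im}\sigma x|^2$$

is strictly convex in $\sigma q$. One of these satellites therefore gives a larger value than $q=a$, again a contradiction.

*Part B.* By Remark 1 we may assume $M=A\cup\{b_-,b_+\}$, where $A$ is the vertex set of the convex hull and $b_\pm$ are interior. We claim that there are distinct reals $c_p$, with $c_{b_-}<c_a<c_{b_+}$ for $a\in A$, vectors $w_a$, and $\delta>0$ such that every unit vector $e$ satisfies:

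- (i) For each $b\in\{b_-,b_+\}$, some $a'\in A$ has $e\cdot(a'-b)\ge\delta$.
- (ii) If $a\in A$ and $e\cdot w_a\ge0$, there are $a'\in A$ and $b\in\{b_-,b_+\}$ such that $e\cdot(a'-a)\ge\delta$, $e\cdot(b-a)\ge0$, and $c_a$ lies strictly between $c_{a'}$ and $c_b$.

Property (i) holds because $b_\pm$ are interior. For (ii), give the vertices alternately low and high values around the polygon. If $\#A$ is odd, give one exceptional vertex an intermediate value, so that it has one low and one high neighbor.

At a low vertex take $w_a=b_--a$ and $b=b_-$. The vector $w_a$ is a strictly positive combination of the two edge vectors at $a$. So $e\cdot w_a\ge0$ forces $e\cdot(a'-a)>0$ for a neighbor $a'$. High vertices are treated in the same way with $b_+$.

At the exceptional vertex, name $b_\pm$ so that the angular order is: low neighbor, $b_+$, $b_-$, high neighbor. Take $w_a=b_++b_--2a$. If $e\cdot w_a\ge0$, then $e$ has positive inner product with the first two of these four directions or with the last two. Compactness of the circle now gives $\delta$.

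Perturb the $c_p$ and choose reals $d_p$ so that all these numbers are algebraically independent. Since $\#M\ge5$, we can also arrange that $(d_p)$ is outside the span of the constant vector, $(c_p)$ and the two coordinate vectors of $M$. There are then reals $\lambda_q$ with

$$\sum_q\lambda_q=\sum_q\lambda_qc_q=0,\qquad\sum_q\lambda_qq=0,\qquad\sum_q\lambda_qd_q=1.\tag{6}$$

Below, $C$ denotes positive constants depending only on $M$ and these choices, not on $R$ or $X$.

*Part C.* Take $R$ large, with $2\delta(R-2D)-D^2\ge\delta R\ge D^2$, and suppose that $X$ is a containment. Call a shell *admissible* if its center is $b_\pm$ or if $s(S)<R^2-D^2$. An admissible shell is *inner* if its radius is less than $R-2D$, and *outer* otherwise.

To each admissible shell $S$ with center $p$, attach a set $T(S)$ of pairs $(x,q)$ as follows. In applying (i) and (ii), take $e$ to be the direction of $x-p$.

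1. If $S$ is inner, take all pairs with $x\in S$ and $q\in M\setminus\{p\}$.
2. If $S$ is outer and $p=b_\pm$, take for each $x\in S$ one pair $(x,a')$ given by (i).
3. If $S$ is outer and $p\in A$, balance provides $x\in S$ with $(x-p)\cdot w_p\ge0$. Take the two pairs $(x,a')$ and $(x,b)$ given by (ii).

For $(x,q)\in T(S)$, the shell $S_{x,q}$ about $q$ through $x$ is a *successor* of $S$. In case 1 its radius is less than $R-D$. In cases 2 and 3, (1) gives $s_{a'}(x)\le s(S)-\delta R$. In case 3 it also gives $s_b(x)\le s(S)+D^2$. Thus all successors are admissible.

Let $\mathbb E_S$ denote the average over $T(S)$ with weights proportional to $1/|c_q-c_p|$. The pairs with $q\in A$ have total weight at least $1/C$ in cases 2 and 3, so

$$\mathbb E_S\,s(S_{x,q})\le s(S)-R/C+D^2\qquad\text{for outer }S.\tag{7}$$

The weights are chosen so that

$$\mathbb E_S\,[\xi(x)(c_q-c_p)]=0.\tag{8}$$

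In cases 1 and 2 this holds for every function $\xi$ with $\sum_{x\in S}\xi(x)=0$. In case 2 we use that all the differences $c_q-c_p$ have the same sign. In case 3 it holds for every $\xi$, because the two differences have opposite signs.

Admissible shells exist, for example those of radius zero. Fix a minimal nonempty family $\mathcal F$ of admissible shells that is closed under taking successors, and fix $S_0\in\mathcal F$.

*Part D.* For each positive integer $n$, choose an embedding with $\sigma_np=(c_p,d_p/n)$ for all $p\in M$. Let $\omega_n$ be a square root of $\sigma_n(s(S_0))$, and put

$$N_n=1+\frac{|\omega_n|}{n}+\max_{S\in\mathcal F}|\sigma_n(s(S))-\omega_n^2|,$$

$$\gamma_n=\frac1{N_n},\qquad\kappa_n=\frac{\omega_n}{nN_n},\qquad h_n(S)=\frac{\sigma_n(s(S))-\omega_n^2}{N_n}.$$

Then $\gamma_n+|\kappa_n|+\max_{\mathcal F}|h_n|=1$ and $h_n(S_0)=0$.

Let $S\in\mathcal F$ have center $p$ and let $(x,q)\in T(S)$. Write $\sigma_n(x-p)=(N_n\xi_n,\,nN_n\psi_n)$. Applying $\sigma_n$ to (1) gives

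$$h_n(S_{x,q})-h_n(S)=\gamma_n\Big[(c_q-c_p)^2+\frac{(d_q-d_p)^2}{n^2}\Big]-2\xi_n(c_q-c_p)-2\psi_n(d_q-d_p).$$

Hence $|\xi_n|\le C(1+|\psi_n|)$. Also $\sigma_n(s(S))=N_n^2\xi_n^2+n^2N_n^2\psi_n^2$, which yields

$$|\psi_n^2-\kappa_n^2|\le C(1+|\psi_n|)^2/n^2.$$

So $\psi_n$ and $\xi_n$ are bounded. Since $X$ is finite, we may pass to a subsequence along which $\gamma_n$, $\kappa_n$, $h_n$ and all the $\xi_n,\psi_n$ converge. The limits satisfy $\psi(x)=\pm\kappa$ and

$$h(S_{x,q})-h(S)=\gamma(c_q-c_p)^2-2\xi(x)(c_q-c_p)-2\psi(x)(d_q-d_p).\tag{9}$$

Here $\xi(x)$ and $\psi(x)$ depend on $S$ and $x$, but not on $q$. In cases 1 and 2 they are defined on all of $S$, and balance gives $\sum_{x\in S}\xi(x)=\sum_{x\in S}\psi(x)=0$.

These relations are linear with real coefficients. Take real parts, or imaginary parts if the real parts of $\gamma,\kappa,h$ all vanish. After changing the sign of $\kappa$ if necessary, all quantities are real, $\gamma,\kappa\ge0$, $h(S_0)=0$, and $(\gamma,\kappa,h)\ne0$. By (8) and (9),

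$$|\mathbb E_S\,h(S_{x,q})-h(S)|\le C(\gamma+\kappa)\qquad(S\in\mathcal F).\tag{10}$$

*Part E.* Suppose $\gamma=\kappa=0$. By (10), the shells at which $h$ is maximal form a family closed under successors. Minimality of $\mathcal F$ makes $h$ constant, hence zero, which is excluded. We may therefore rescale so that $\gamma+\kappa=1$.

Put $\mu=R^{-1/2}$ and $g(S)=h(S)-\mu s(S)$. For outer $S$ and large $R$, (7) and (10) give

$$\mathbb E_S\,g(S_{x,q})\ge g(S)-C+\mu(R/C-D^2)>g(S).$$

So $g$ attains its maximum over $\mathcal F$ at an inner shell $S$, say with center $p$. For $x\in S$, put $G_q(x)=g(S_{x,q})-g(S)\le0$ if $q\ne p$, and $G_p(x)=0$. By (1) and (9), for every $q\in M$,

$$\begin{aligned}G_q(x)={}&\gamma(c_q-c_p)^2-\mu|q-p|^2\\&-2\xi(x)(c_q-c_p)-2\psi(x)(d_q-d_p)+2\mu(x-p)\cdot(q-p).\end{aligned}\tag{11}$$

The second line has mean zero over $S$. Since all $G_q(x)$ are nonpositive, it follows that $\gamma\le C\mu$, and that some $x\in S$ has $\sum_q|G_q(x)|\le C\mu$.

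For this $x$, multiply (11) by $\lambda_q$ and sum over $q$. By (6), the second line contributes exactly $-2\psi(x)$. Hence $\kappa=|\psi(x)|\le C\mu$, and

$$1=\gamma+\kappa\le CR^{-1/2}.$$

This is false for large $R$. □

**Remark 3:** For a fixed sensing radius, statement 2 applies to all sufficiently small scaled copies of $M$. Together with Theorem 1, it shows that the smallest uncontainable planar group has four or five members. It has four only if some triangle with one interior point is uncontainable, and that case is not settled here. □

## IV. Illustrative example

Consider five malicious agents at

$$(0,0),\quad(6,0),\quad(0,6),\quad(1,2),\quad(2,1).$$

For every $R$, the integer points within range of these positions form a containment.

Now add to the ten coordinates the numbers $\exp(-10\sqrt\ell)$, where $\ell$ runs through the first ten primes. Each coordinate changes by less than $10^{-6}$. The Lindemann–Weierstrass theorem states that exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent, so the new group is generic.

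By Theorem 2, for all large $R$ the new group has no containment in the plane, however many normal agents are used. By Theorem 1, it still has a gain containment in the plane and a containment in three-dimensional space.

## V. Conclusion

The force balance of [4] extends to every finite group of malicious agents when only gains are falsified. Once the constant of the potential can be falsified too, it still extends to groups in a hyperplane, to rational groups and to convex quadrilaterals, but it can fail for five agents in the plane.

The remaining generic planar groups with at most one interior point are not classified here. It also remains to find feedback laws that reach a containment when one exists. Such laws will need further assumptions, since two malicious agents with zero gains and different velocities separate whatever the swarm does.
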